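# Tight Running Time of Token-based Function Computation with Memory on Vertex-Transitive Graphs with Random Identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the "Token-based function Computation with Memory" (TCM) algorithm of Salehkaleybar and Golestani, nodes aggregate their values by merging tokens, and a token that crosses the trail of a token with a larger identifier starts to chase it. The known bound on its average running time in complete graphs is $O(\sqrt{n\log n})$. We prove that, for any fixed sending probability in $(0,1)$, merging all tokens in a complete graph takes $\Theta(\sqrt n)$ time and $\Theta(n)$ messages on average. The earlier message bound was $O(n\log n)$. More generally, if the identifiers are in uniformly random order, then every connected vertex-transitive graph has average time $\Theta(\sqrt Q)$ and average message count $O(Q)$. Here $Q$ is the sum of the inverse squares of the nonzero eigenvalues of the normalized Laplacian. With random identifiers, the complete-graph orders also hold with high probability in the Erdős–Rényi model with edge probability at least $2\log(n)/n$, and the time on the two-dimensional torus is $\Theta(n)$. The upper bound for this torus holds for every assignment of identifiers.

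## I. Introduction

Many network protocols need the sum, the average or the maximum of values held by different nodes. Such a function can be evaluated along a spanning tree, but the tree has to be built and maintained. Gossip algorithms [3] need no fixed global structure, and on complete graphs one variant finishes in $O(\log n)$ rounds with $O(n\log\log n)$ messages [4]. Token-based algorithms form a third family, in which only the nodes that hold a token transmit.

The simplest member of this family is the Coalescing Random Walk (CRW) algorithm [2]. Every node releases a token, the tokens walk at random, and two tokens merge when they meet. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$ be the eigenvalues of the normalized Laplacian of the network. On vertex-transitive graphs, the average running time of CRW has order $\sum_{i\ge2}\lambda_i^{-1}$ [5], [6], which is at least linear in $n$.

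Salehkaleybar and Golestani [1] accelerated this scheme by giving each token a unique identifier (UID) and letting it follow the trails of tokens with larger UIDs. Their main theorem [1, Theorem III.2] bounds the average running time of the resulting TCM algorithm on complete graphs by $O(\sqrt{n\log n})$, for sending probability $1/2$. Their simulations point to the order $\sqrt n$. By arguments that they describe as naive, they also obtain $O(n\log n)$ messages on complete graphs, the same two bounds in the Erdős–Rényi model, and time $O(n\log\log n)$ on the two-dimensional torus. We know of no later improvement of these bounds.

The factor $\sqrt{\log n}$ in [1] comes from requiring each of $n-1$ tokens to find the trail of the leading token. In this paper we use the trails of all tokens. The relevant parameter is

$$Q=\sum_{i=2}^n\lambda_i^{-2}.\tag{1}$$

On the graphs considered, the token with the $k$-th largest UID walks at random for average time $O(\sqrt{Q/k})$. A chasing token makes at most $\sqrt{Q/k}$ moves, up to powers of $\log k$, on the trails of the tokens ranked between $k$ and $2k$. These costs are summable over $k=2,4,8,\dots$.

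Our contributions are listed below. In all of them, the sending probability is a constant in $(0,1)$, and costs are counted until one token remains.

- On complete graphs, for any UIDs, the average time is $\Theta(\sqrt n)$ and the average number of messages is $\Theta(n)$.
- With UIDs in uniformly random order, the average time is $\Theta(\sqrt Q)$ and the average number of messages is $O(Q)$ on every homogeneous graph (Definition III.1). This class contains all connected vertex-transitive graphs and all expanders with comparable degrees. On vertex-transitive graphs, chasing thus replaces the $\ell^1$ norm of $(1/\lambda_i)_{i\ge2}$ by its $\ell^2$ norm.
- With random UIDs, we obtain the exact order of the time on tori of every fixed dimension, and of both costs in the Erdős–Rényi model with $p\ge2\log(n)/n$. On the two-dimensional torus, the time is $O(n)$ for any UIDs.

Several ingredients come from earlier work. Peres, Sauerwald, Sousi and Stauffer [7] showed that the paths of two random walks on a vertex-transitive graph need time of order $\sqrt Q$ to intersect. Our lower bound for these graphs is essentially theirs, and both appendices build on their moment computations. Removing walks in order of priority is a device from the study of coalescing walks [5]. The picture of a tree assembled from shorter and shorter branches is that of Aldous's stick-breaking construction [8]. Bounding monotone paths in a random order, one block of ranks at a time, follows the analysis of greedy independent sets in [9]. The new steps are the lifetime estimate for walks stopped by one another's trails, its use to control the chase, and the message bound.

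Section II describes the algorithm and its basic structure. Section III analyzes its time and message complexities, and Section IV concludes. Two estimates on pairs of walks are proved in the appendices.

## II. The TCM Algorithm

### A. System model

The network is a connected simple graph $G$ with node set $V$ and $n\ge2$ nodes. Every node has an independent rate-one Poisson clock and starts with one token, which carries the node's value and UID. Transmissions are instantaneous. The values do not affect the motion of the tokens.

We name tokens by *rank*: token $j$ is the one with the $j$-th largest UID. Unless stated otherwise, **the ranks are assigned to the nodes in uniformly random order**. This is the order produced by the randomized UID assignment suggested in [1], conditioned on the UIDs being distinct.

### B. Description of the TCM algorithm

Fix $p_{send}\in(0,1)$. Node $x$ stores the smallest rank $mem(x)$ that it has seen, initially its own, and a pointer $path(x)$. Suppose that its clock ticks while it holds token $j$.

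*Case 1: $mem(x)=j$.* The token is *free*. With probability $p_{send}$, it is sent to a uniformly random neighbor, and $path(x)$ is set to that neighbor.

*Case 2: $mem(x)<j$.* The token is *chasing*, and it is sent to $path(x)$.

The receiving node updates its memory. If it already holds a token, the token of smaller rank absorbs the other one and its value. Let $T$ be the first time at which one token remains, and let $M$ be the number of transmissions up to time $T$. As in the analysis in [1], the final broadcast is not counted.

We rescale time by a constant so that free tokens move at rate $1$ and chasing tokens at rate $\beta=1/p_{send}>1$. A *walk* means a continuous-time simple random walk with jump rate $1$. We write $X[a,b]$ for the set of nodes that $X$ visits during $[a,b]$.

### C. Trails and routes

We construct the process from walks $X^1,\dots,X^n$, which are independent given their starting nodes, and from an independent rate-$\beta$ *chasing clock* at each node. Token $j$ follows $X^j$ until the time $\sigma_j$ at which it starts chasing or is absorbed. Thus $\sigma_1=\infty$. A chasing token moves when the chasing clock of its node ticks.

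Let $\Gamma_j=X^j[0,\sigma_j]$ be the *trail* of token $j$, and let $\ell_j$ be the number of jumps of $X^j$ in $[0,\sigma_j]$. We call these jumps *free*. The next two lemmas hold for every assignment of UIDs.

**Lemma II.1.**

*(a) A chasing token never becomes free and never changes a memory or a pointer.*

*(b) The set of nodes with memory at most $k$ at time $t$ is $R_k(t)=\bigcup_{j\le k}X^j[0,t\wedge\sigma_j]$, and $\sigma_j=\inf\{t:X^j_t\in R_{j-1}(t)\}$. In particular, $R_k$ is determined by $X^1,\dots,X^k$.*

*(c) Call the nodes that hold free tokens roots. At any time, the pointers of the other nodes form a forest directed towards the roots, along which the memory does not increase.*

*Proof.* We maintain the following invariant. If $mem(x)=j$, then either token $j$ is at $x$, or $path(x)$ is the endpoint of its latest free jump from $x$. Free jumps clearly preserve it. The endpoint in question has memory at most $j$, whereas a chasing token at $x$ has rank greater than $j$. Such a token therefore arrives at a node whose memory is again smaller than its rank. This preserves the invariant and proves (a).

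Memories are thus written only by free tokens. A free token stops being free exactly when the memory of its node is smaller than its rank, which gives (b).

Finally, a pointer at a node of memory $j$ leads to a root, to a node of smaller memory, or to a node of memory $j$ that token $j$ left at a later time. Hence there are no cycles. ∎

**Definition II.1.** A *chain* is a sequence of ranks $j_1>\dots>j_m$ with $\Gamma_{j_a}\cap\Gamma_{j_{a+1}}\ne\emptyset$ for all $a<m$. The *route* of a node $v$ is the sequence of moves made by the tokens that carry the value of $v$. The *label* of a move is the current memory of the node that it leaves.

**Lemma II.2.** *Labels do not increase along a route, and its distinct labels form a chain. Up to time $t$, a route makes at most as many moves with label $j$ as $X^j$ makes jumps in $[0,t\wedge\sigma_j]$.*

*Proof.* A move from $x$ to $y$ with label $j$ either is a free jump of token $j$ or repeats its latest free jump from $x$. Associate the move with this jump. In both cases $y\in\Gamma_j$, and $mem(y)\le j$ from then on. The next move of the route therefore has a label $i\le j$, and $y\in\Gamma_i\cap\Gamma_j$.

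If $i=j$, then token $j$ did not lose its freedom at $y$. The next move is then associated with a departure of token $j$ from $y$ that is later than the jump from $x$ to $y$. So distinct moves with label $j$ are associated with distinct free jumps. ∎

## III. Performance Analysis of the TCM Algorithm

Table I compares our results with those of [1]. We first treat homogeneous graphs in general and then turn to the individual topologies.

**Table I.** Average complexities of TCM. A dagger marks a bound that [1] obtains by a naive analysis. Our entries assume random UIDs, except for complete graphs.

| Network | Time in [1] | Time here | Messages in [1] | Messages here |
|---|---|---|---|---|
| Complete graph | $O(\sqrt{n\log n})$ | $\Theta(\sqrt n)$ | $O(n\log n)^\dagger$ | $\Theta(n)$ |
| Erdős–Rényi, $p\ge2\log(n)/n$ | $O(\sqrt{n\log n})^\dagger$ | $\Theta(\sqrt n)$ | $O(n\log n)^\dagger$ | $\Theta(n)$ |
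| Two-dimensional torus | $O(n\log\log n)^\dagger$ | $\Theta(n)$ | – | – |
| Vertex-transitive graph | – | $\Theta(\sqrt Q)$ | – | $O(Q)$ |

### A. Homogeneous graphs

Let $H_t(x,y)$ be the transition probabilities of a walk and $\pi$ its stationary distribution. With eigenfunctions $\psi_i$ that are orthonormal in $L^2(\pi)$, we have $H_t(x,y)=\pi(y)\sum_ie^{-\lambda_it}\psi_i(x)\psi_i(y)$. Put

$$g_t(x,y)=\int_0^tH_s(x,y)\,ds,\qquad B_t(x)=\sum_yg_t(x,y)^2.$$

**Definition III.1.** The graph $G$ is *$\kappa$-homogeneous* if $\deg(x)\le\kappa\deg(y)$ and $B_t(x)\le\kappa B_t(y)$ for all nodes $x,y$ and all $t>0$.

Vertex-transitive graphs are $1$-homogeneous. From now on, $G$ is $\kappa$-homogeneous. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\kappa$ and $p_{send}$. We often use $Q\ge(n-1)/4\ge n/8$.

Let $\phi(u)=(1-e^{-u})/u$, with $\phi(0)=1$, and define $N(t)=\sum_{i=1}^n\phi(\lambda_it)^2$. Since $\pi(y)\asymp1/n$, Parseval's identity gives

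$$nB_t(x)\asymp\sum_y\frac{g_t(x,y)^2}{\pi(y)}=t^2\sum_i\phi(\lambda_it)^2\psi_i(x)^2.\tag{2}$$

Averaging over $x$ with respect to $\pi$ and using homogeneity, we get

$$B_t(x)\asymp t^2N(t)/n\quad\text{for every }x.\tag{3}$$

The function $N$ decreases continuously from $n$ to $1$. Moreover, $u\phi(u)$ is increasing, is at most $1$, and is at least $1/2$ for $u\ge1$. Hence

$$N(at)\ge\frac{N(t)}{a^2}\ \ (a\ge1),\qquad N(t)\le1+\frac Q{t^2},\qquad N(t)\ge\frac Q{4t^2}\ \ (t\ge1/\lambda_2).\tag{4}$$

Comparing (2) and (3) at $t=\sqrt Q\ge1/\lambda_2$, where $N(t)\le2$, yields

$$\sum_{i\ge2}\psi_i(x)^2/\lambda_i^2\lesssim Q\quad\text{for every }x.\tag{5}$$

By (5), the Cauchy–Schwarz inequality and $e^{-u}\le u^{-2}$, we have $|H_t(x,y)/\pi(y)-1|\lesssim Q/t^2$. So there is a time $t_0$ with $\sqrt Q\le t_0\lesssim\sqrt Q$ such that

$$H_t(x,y)\ge\frac1{2\kappa n}\quad\text{for all }x,y\text{ and }t\ge t_0.\tag{6}$$

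In the next two lemmas, $X$ and $Y$ are independent walks, $X_0$ is uniform on $V$, and $Y_0$ has any distribution. The first lemma gives a lower bound on the probability that they intersect, even when both must avoid an arbitrary set.

**Lemma III.1.** *Let $R\subseteq V$, $s\ge0$ and $t>0$. Let $\gamma$ be the set of nodes that $X$ visits during $[0,t]$ strictly before hitting $R$, and let $f(u)=\Pr\{Y[0,u]\cap R=\emptyset\}$. Then, with $0/0=0$,*

$$\Pr\{Y[0,s+t]\cap R=\emptyset,\ Y[s,s+t]\cap\gamma\ne\emptyset\}\ge\frac{c_0}{N(t)}\cdot\frac{f(s+2t)^4}{f(s)^3}.$$

*Proof.* See Appendix A. ∎

**Lemma III.2.** *Let $h_t(A)=\Pr\{X[0,t]\cap A\ne\emptyset\}$. For every $t>0$ and every integer $r\ge1$,*

$$\mathbb E\,h_t(Y[0,t])\le\frac{C_0}{N(t)},\qquad\Pr\Big\{h_t(Y[0,t])>\frac{3C_0r}{N(t)}\Big\}\le2^{-r}.$$

*Proof.* See Appendix B. ∎

### B. Lifetimes of free tokens and lengths of chains

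**Lemma III.3.** *For all integers $2\le k\le n$ and $r\ge1$, there is a time $t_{k,r}$ such that*

$$t_{k,r}\lesssim r^{3/2}\sqrt{Q/k},\qquad N(t_{k,r})\gtrsim k/r^3,\qquad\Pr\{\sigma_j>t_{k,r}\}\le2^{1-r}\ \text{ for all }j\ge k.$$

*Proof.* Let $C_1=2(16/c_0+1)$.

*Case 1: $k<2C_1r$.* Here the trail of token 1 suffices. Apply (6) to $X^1$ at time $t_0$ and to $X^j$ at time $2t_0$. Then apply Lemma III.1 with $R=\emptyset$, $s=0$ and $t=t_0$. Since $N(t_0)\le2$, we obtain, from any starting nodes,

$$\Pr\{X^1[t_0,2t_0]\cap X^j[2t_0,3t_0]\ne\emptyset\}\ge c.$$

This event implies $\sigma_j\le3t_0$. Repeating the argument on consecutive intervals gives $\Pr\{\sigma_j>Cr\sqrt Q\}\le2^{-r}$. The choice $t_{k,r}=Cr\sqrt Q$ has the other two properties because $k\lesssim r$ and $N\ge1$.

*Case 2: $k\ge2C_1r$.* Choose $\theta$ with $N(\theta)=k/(C_1r)\in[2,n)$, and set $t_{k,r}=3r\theta$. By (4), we have $\theta\le\sqrt{2C_1rQ/k}$ and $N(t_{k,r})\ge k/(9C_1r^3)$. Let $m=\lceil16N(\theta)/c_0\rceil$, so that $rm\le k/2$.

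Put $A_i=R_i(\theta)$. Let $Y$ be a walk that is independent of the algorithm and is distributed as a uniformly started walk observed from time $\theta$ on. Define

$$f_i(s)=\Pr\{Y[0,s]\cap A_i=\emptyset\}.$$

This quantity is nonincreasing in both $i$ and $s$.

Condition on $X^1,\dots,X^i$. We have $R_i(u)\subseteq A_i$ for $u\le\theta$. Therefore $A_{i+1}$ contains the set $\gamma$ of nodes that $X^{i+1}$ visits during $[0,\theta]$ before hitting $A_i$. Each node outside $A_i$ is the start of $X^{i+1}$ with probability at least $1/n$, and a start in $A_i$ gives $\gamma=\emptyset$. So the lower bound of Lemma III.1 applies with $R=A_i$. We average it over $A_i$, using Jensen's inequality for the convex function $(a,b)\mapsto a^4/b^3$, and get

$$f_i(s+\theta)-f_{i+1}(s+\theta)\ge\frac{c_0}{N(\theta)}\cdot\frac{f_i(s+2\theta)^4}{f_i(s)^3}.\tag{7}$$

Sum (7) over $i=l,\dots,l+m-1$. The left side telescopes to at most $f_l(s)$, so monotonicity gives

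$$f_l(s)^4\ge\frac{c_0m}{N(\theta)}f_{l+m}(s+2\theta)^4\ge16f_{l+m}(s+2\theta)^4.$$

Thus $f_{l+m}(s+2\theta)\le f_l(s)/2$. After $r$ iterations, $f_{rm}(2r\theta)\le2^{-r}$.

Now let $j\ge k$. If $\sigma_j>3r\theta$, then $X^j[\theta,\theta+2r\theta]$ avoids $A_{rm}$. Given $X^1,\dots,X^{rm}$, the walk $X^j$ starts at any particular node with probability at most $1/(n-rm)\le2/n$. Hence $\Pr\{\sigma_j>3r\theta\}\le2f_{rm}(2r\theta)\le2^{1-r}$. ∎

Short trails do not yet imply a short chase, because a route might use many of them. To exclude this, we divide the ranks into *levels* $\Lambda_k=\{j\le n:k\le j<2k\}$, where $k=2,4,8,\dots$ and $k\le n$.

**Lemma III.4.** *For every integer $r\ge1$, there is a set $\mathcal E_r\subseteq\{2,\dots,n\}$ of exceptional ranks, determined by the walks, such that for every level $\Lambda_k$:*

*(a) $\mathbb E|\mathcal E_r\cap\Lambda_k|\le5k2^{-r}$;*

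*(b) each $j\in\Lambda_k\setminus\mathcal E_r$ has $\sigma_j\lesssim r^{3/2}\sqrt{Q/k}$, and each chain contained in $\Lambda_k\setminus\mathcal E_r$ has $\sum_a\ell_{j_a}\lesssim r^6\sqrt{Q/k}$.*

*In addition, for every $j\ge2$,*

$$\mathbb E(\sigma_j+\ell_j+1)^4\lesssim(Q/j)^2.\tag{8}$$

*Proof.* Let $t=t_{k,r}$. By Lemma III.3, there is a constant $C_2\ge1$ such that $\eta=C_2r^4/k$ is at least $3C_0r/N(t)$. Call $j\in\Lambda_k$ *regular* if

- $\sigma_j\le t$,
- $X^j$ makes at most $2t+r$ jumps in $[0,t]$, and
- $h_t(X^j[0,t])\le\eta$.

The second condition fails with probability at most $e^t2^{-2t-r}\le2^{-r}$. Together with Lemmas III.2 and III.3, this shows that $j$ is irregular with probability at most $4\cdot2^{-r}$. A regular $j$ satisfies $\sigma_j+\ell_j+1\lesssim r^{3/2}\sqrt{Q/k}$, since $Q/k\ge1/8$. As $r$ is arbitrary, (8) follows.

Fix $j_1>\dots>j_m$ in $\Lambda_k$. If these ranks are regular and form a chain, then for every $a<m$ the set $X^{j_a}[0,t]$ has $h_t$-value at most $\eta$ and meets $X^{j_{a+1}}[0,t]$. For independent uniform starting nodes, successive conditioning bounds the probability of this event by $\eta^{m-1}$. Sampling the starting nodes without replacement costs a factor of at most $\prod_{a<m}(1-a/n)^{-1}\le m^m/m!\le e^m$.

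Take $m=\lceil4e^2C_2r^4\rceil$. The expected number of ranks that belong to a chain of $m$ regular members of $\Lambda_k$ is at most

$$m\binom kme^m\eta^{m-1}\le km\Big(\frac{e^2C_2r^4}m\Big)^m\le km4^{-m}\le k2^{-r}.$$

Let $\mathcal E_r\cap\Lambda_k$ consist of these ranks and the irregular ones. This gives (a). A chain in $\Lambda_k\setminus\mathcal E_r$ has fewer than $m$ members, all regular, which gives (b). ∎

### C. Time complexity of TCM algorithm on homogeneous graphs

**Theorem III.1.** *Let $G$ be $\kappa$-homogeneous, let $p_{send}\in(0,1)$, and let the UIDs be in uniformly random order. Then*

$$\mathbb ET\asymp\sqrt Q,$$

*and $\Pr\{T>Cs^6\sqrt Q\}\le2^{-s}$ for every integer $s\ge1$. The constants depend only on $\kappa$ and $p_{send}$.*

*Proof. Upper bound.* Apply Lemma III.4 to level $\Lambda_{2^i}$ with $r=s+2i$. The probability that some level contains an exceptional rank for its value of $r$ is at most $5\sum_{i\ge1}2^{-s-i}=5\cdot2^{-s}$. Suppose that none does. Since $\sum_i(s+2i)^62^{-i/2}\lesssim s^6$, Lemmas II.2 and III.4 provide a number $D=Cs^6\sqrt Q$ such that

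- $\sigma_j\le D$ for all $j\ge2$, and
- every route makes at most $D$ moves with labels other than $1$.

Let $t=2(\beta+1)D/(\beta-1)$, and let $J$ be the number of jumps of $X^1$ by time $t$. For a node $v$, let $\Pi_v$ count the ticks in $(D,t]$ of the chasing clock at the current position of the route of $v$. Unconditionally, $J$ and $\Pi_v$ are Poisson variables with means $t$ and $\beta(t-D)$.

If token 1 does not carry the value of $v$ at time $t$, then each tick counted by $\Pi_v$ is a move of the route. Lemma II.2 then gives $\Pi_v\le D+J$. But $\mathbb E(\Pi_v-J-D)=(\beta-1)t/2$. So $\Pi_v$ or $J$ must deviate from its mean by at least $(\beta-1)t/4$, which has probability at most $2e^{-ct}$. Therefore

$$\Pr\{T>t\}\le5\cdot2^{-s}+2ne^{-ct}.$$

Since $Q\ge n/8$, the last term is at most $2\cdot2^{-s}$ if the constant in $D$ is large enough. Replacing $s$ by $s+3$ proves the tail bound, and hence $\mathbb ET\lesssim\sqrt Q$.

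*Lower bound.* Let $X,Y$ be independent uniformly started walks. The pair $(X^1,X^2)$ has the law of $(X,Y)$ conditioned on $X_0\ne Y_0$, and $T\ge\sigma_2$. Thus

$$\Pr\{T>t\}\ge\Pr\{X[0,t]\cap Y[0,t]=\emptyset\}.\tag{9}$$

Let $\epsilon=(8C_0)^{-1/2}$. If $\epsilon\sqrt Q\ge1/\lambda_2$, then Lemma III.2 and (4) show that the right side is at least $1/2$ at $t=\epsilon\sqrt Q$.

Otherwise $Q\lambda_2^2<\epsilon^{-2}$, and (5) gives $|\psi_2|\le\Psi$ for a constant $\Psi$. Under $\pi$, the function $\psi_2$ has mean zero and second moment one. Its positive and negative parts therefore each have mean at least $1/(2\Psi)$. With $a=1/(4\Psi)$, it follows that $\{\psi_2>a\}$ and $\{\psi_2<-a\}$ each have $\pi$-measure at least $4a^2$.

For a stationary walk $Z$, the process $e^{\lambda_2u}\psi_2(Z_u)-\psi_2(Z_0)$ is a martingale with second moment $e^{2\lambda_2u}-1$. Choose $t$ with $e^{2\lambda_2t}-1=a^4$. By Doob's inequality, the martingale leaves $(-a,a)$ by time $t$ with probability at most $a^2$. So $\psi_2(Z_u)$ stays positive on $[0,t]$ with probability at least $3a^2$, and it stays negative with probability at least $3a^2$.

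The uniform distribution is at least $\pi/\kappa$. Hence the right side of (9) is at least $(3a^2/\kappa)^2$, at a time $t\asymp1/\lambda_2>\epsilon\sqrt Q$. ∎

### D. Message complexity of TCM algorithm on homogeneous graphs

Let $K(t)$ be the number of tokens at time $t$. Two effects reduce it: the tokens gather on a few trails, and tokens on the same trail catch up with one another.

**Lemma III.5.** *For $t\ge2$, we have $\mathbb EK(2t)\lesssim t^{4/5}+Qt^{-6/5}(\log t)^6$.*

*Proof. Step 1: the tokens gather on a small set.* Let $r=\lceil8\log_2t\rceil$. Sum Lemma III.4(b) over levels and use Lemma II.2. For any power of two $k\ge2$, a route with no label in $\mathcal E_r$ makes at most $C_3r^6\sqrt{Q/k}$ moves with labels at least $k$. Let $k$ be the smallest such power for which this bound is at most $t/2$. Then $k\lesssim1+r^{12}Q/t^2$.

Let $S$ be the set of nodes with memory less than $k$ at time $t$. By (8) and $\sqrt Q\le t+Q/t$,

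$$\mathbb E|S|\le1+t+\sum_{2\le j<k,\ j\le n}\mathbb E(\ell_j+1)\lesssim t+\sqrt{Qk}\lesssim t+r^6Q/t.\tag{10}$$

Let $K_{out}$ be the number of tokens outside $S$ at time $t$, and choose one route for each of them. These routes share no move, and none has made a move with label less than $k$. So each has either made at most $t/2$ moves or made a move with label in $\mathcal E_r$.

Every route moves at rate at least $1$. Hence the expected number of routes of the first kind is at most $ne^{-t/8}$.

A move with label $j$ is a free jump of token $j$ or occurs at a tick of a chasing clock in $\Gamma_j$. Given the walks, the expected number of such moves by time $t$ is at most $(1+\beta t)(\ell_j+1)$. The Cauchy–Schwarz inequality within each level, Lemma III.4(a) and (8) give

$$\mathbb E\sum_{j\in\mathcal E_r}(\ell_j+1)\lesssim\sum_{i:\,2^i\le n}\big(2^{i-r}Q\big)^{1/2}\lesssim2^{-r/2}\sqrt{nQ}\lesssim Qt^{-4}.$$

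Consequently, $\mathbb EK_{out}\lesssim Qt^{-3}$.

*Step 2: few pointers change in a short interval.* By (8), the expected number of free tokens at time $t$ is at most

$$1+\sum_{j\ge2}\min\{1,CQ^2/(j^2t^4)\}\lesssim1+Q/t^2.$$

Put $u=t^{2/5}$. Let $W$ be the set of nodes that hold a free token at time $t$ or are entered by a free jump during $(t,t+u]$. This set is determined by the walks, and $\mathbb E|W|\lesssim u(1+Q/t^2)$. No pointer outside $W$ changes during $[t,t+u]$.

Choose one route for each token present at time $t+u$. At most $K_{out}$ of these routes were outside $S$ at time $t$. A route that visits $W$ during $[t,t+u]$ is either in $W$ at the end or leaves $W$ at a tick of a chasing clock in $W$. The expected number of such chosen routes is at most $(1+\beta u)\mathbb E|W|$. All remaining routes start the interval in $S$ and follow the pointers of time $t$.

*Step 3: the remaining tokens merge.* Freeze the forest of time $t$. By Lemma II.1(c), its pointers do not leave $S$. Put a particle on each node of $S$. Whenever the chasing clock of a non-root node ticks, move all particles at that node along its frozen pointer. At time $t+u$, the remaining routes are at distinct non-root nodes occupied by particles.

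At each such node, select a particle whose starting node $w$ is closest to the root. It has not met the particle that started at $path(w)$, since that particle would otherwise be at the same node.

For a fixed non-root $w\in S$, these two particles travel along one path. Their distance starts at $1$, decreases at rate $\beta$, and increases at rate at most $\beta$. By comparison with simple random walk on $\mathbb Z$, it stays positive for time $u$ with probability $O(u^{-1/2})$. So the expected number of remaining routes is $O(u^{-1/2}\mathbb E|S|)$.

Combining the three steps with (10), we obtain

$$\mathbb EK(t+u)\lesssim Qt^{-3}+u^2\Big(1+\frac Q{t^2}\Big)+u^{-1/2}\Big(t+\frac{r^6Q}t\Big)\lesssim t^{4/5}+r^6Qt^{-6/5}.$$

The lemma follows because $u\le t$ and $K$ is nonincreasing. ∎

**Theorem III.2.** *Under the assumptions of Theorem III.1, $n-1\le\mathbb EM\lesssim Q$.*

*Proof.* A transmission removes at most one token, so $M\ge n-1$. Each token moves at rate at most $\beta$, so $\mathbb EM\le\beta\,\mathbb E\int_0^TK(t)\,dt$.

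Let $t_1=\max\{4,Q^{5/9}\}$. The tail bound in Theorem III.1 gives $\mathbb ET^{10}\lesssim Q^5\le t_1^9$. By Lemma III.5,

$$\mathbb E\int_0^TK(t)\,dt\le4n+\int_4^{t_1}\mathbb EK(t)\,dt+n\,\frac{\mathbb ET^{10}}{t_1^9}\lesssim n+t_1^{9/5}+Q\lesssim Q.\qquad∎$$

### E. Time and message complexities in complete graphs and the Erdős–Rényi model

**Corollary III.1.** *Fix $p_{send}\in(0,1)$. We have $\mathbb ET=\Theta(\sqrt n)$ and $\mathbb EM=\Theta(n)$ in each of the following cases:*

*(a) complete graphs, with any UIDs;*

*(b) graphs whose degree ratio is bounded and whose gap $\lambda_2$ is bounded away from zero, with random UIDs;*

*(c) the Erdős–Rényi graph with $p\ge2\log(n)/n$, with random UIDs. Here the expectations are conditional on the graph, and the statement holds with probability tending to one.*

*Proof.* In case (b), $\phi(\lambda_it)\asymp\phi(t)$ for all $i\ge2$, and $\sum_{i\ge2}\psi_i(x)^2=1/\pi(x)-1\asymp n$. Relation (2) uses only the degree condition, and it gives $nB_t(x)\asymp t^2(1+n\phi(t)^2)$. The right side does not depend on $x$, so the graph is $\kappa$-homogeneous for a bounded $\kappa$. Also $Q\asymp n$, and Theorems III.1 and III.2 apply.

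Complete graphs fall under (b), and by symmetry all UID assignments on them are equivalent. This proves (a).

For (c), let $d=p(n-1)$. With high probability the graph is connected and, by Chernoff bounds, all degrees lie in $[d/10,3d]$. By [11, Theorem 1.1], if $p\ge(1/2+\delta)\log(n)/n$ for a fixed $\delta>0$, then with high probability all nonzero normalized Laplacian eigenvalues of the giant component are $1+O(d^{-1/2})$. So (b) applies. ∎

### F. Time complexity of TCM algorithm on torus networks

**Corollary III.2.** *Fix $d$ and $p_{send}\in(0,1)$. On the torus $\mathbb Z_L^d$ with $L\ge3$, $n=L^d$ and random UIDs,*

$$\mathbb ET=\begin{cases}\Theta(n^{2/d}),&d\le3,\\ \Theta(\sqrt{n\log n}),&d=4,\\ \Theta(\sqrt n),&d\ge5.\end{cases}$$

*For $d\ge5$, we also have $\mathbb EM=\Theta(n)$.*

*Proof.* The eigenvalues are $\frac1d\sum_{a=1}^d(1-\cos(2\pi\xi_a/L))=\Theta(|\xi|^2/L^2)$, for integer vectors $\xi\in(-L/2,L/2]^d$. So $Q=\Theta(L^4\sum_{\xi\ne0}|\xi|^{-4})$. This has order $L^4$, $n\log n$ and $n$ in the three cases. ∎

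In two dimensions, the upper bound does not need random UIDs.

**Proposition III.1.** *Fix $p_{send}\in(0,1)$. On $\mathbb Z_L^2$ with $L\ge3$, we have $\mathbb ET=O(n)$ for every assignment of UIDs.*

*Proof.* We use two standard consequences of the local central limit theorem [12]. For $1\le t\le5n$, we have $H_t(x,y)\le C/t$ for all $x,y$, and $H_t(x,y)\ge c/t$ when $\mathrm{dist}(x,y)^2\le t$.

Suppose that $m\ge2$ tokens are free, and measure time from this moment. Let $\nu=\lfloor\sqrt{m/2}\rfloor$ and $t=\min\{n,4n/\nu^2\}\asymp n/m$. Divide the torus into $\nu^2$ rectangles of diameter at most $\sqrt t$. Pairing free tokens within rectangles gives at least $(m-\nu^2)/2\ge m/4$ disjoint pairs.

For a pair $i<j$ located at $x,y$, let

$$I=\int_t^{2t}\!\!\int_{2t}^{3t}\mathbf 1\{X^i_a=X^j_b\}\,db\,da.$$

Then $\mathbb EI=\iint H_{a+b}(x,y)\,db\,da\gtrsim t$. The second-moment computation in Appendix A, with $\int_t^{2t}H_a(x,z)\,da\lesssim1$ in place of $\kappa t/n$, gives $\mathbb EI^2\lesssim tB_t(x)$. Moreover, $B_t(x)=\int_0^t\!\int_0^tH_{a+b}(x,x)\,db\,da\lesssim t$. Hence $\Pr\{I>0\}\gtrsim1$. If $I>0$, at least one token of the pair is no longer free at time $3t$.

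The expected number of tokens that lose their freedom by time $3t$ is thus at least $c'm$, for a constant $c'>0$. So at least $c'm/2$ do so with probability at least $c'/2$. By repetition, the number of free tokens shrinks by a fixed factor in expected time $O(n/m)$. Summing a geometric series shows that only token 1 is free after expected time $O(n)$.

At that moment, the pointers form a tree of depth less than $n$. The tree distance from a route to token 1 decreases by one at each move of the route, and increases by at most one at each jump of token 1. As in Theorem III.1, the probability that some route has not reached token 1 after a further time $u\ge2n/(\beta-1)$ is at most $2ne^{-cu}$. The expected remaining time is therefore $O(n)$. ∎

## IV. Conclusions

For a fixed sending probability in $(0,1)$, the TCM algorithm merges all tokens of a complete graph in average time $\Theta(\sqrt n)$ with $\Theta(n)$ messages. With random UIDs, its average time on every homogeneous graph is $\Theta(\sqrt Q)$. On a vertex-transitive graph, merging all $n$ tokens then takes only a constant factor longer than the first intersection of two random walk paths.

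Two questions remain open. We do not know whether the bound $O(\sqrt Q)$ holds for adversarial UIDs on all vertex-transitive graphs. Also, our message bound is shown to be tight only when $Q=O(n)$, so the order of the message complexity on low-dimensional tori is not determined.

## Appendix A

*Proof of Lemma III.1.* We may assume $f(s+2t)>0$. Let $\tau^X$ and $\tau^Y$ be the hitting times of $R$. Let $q(z)$ be the probability that a walk started at $z$ avoids $R$ during $[0,t]$. Define

$$I=\mathbf 1\{\tau^Y>s+t\}\int_s^{s+t}\!\!\int_0^t\mathbf 1\{X_a=Y_b,\ \tau^X>a\}\,da\,db.$$

The event in the lemma occurs whenever $I>0$.

*First moment.* By reversibility, for $a\le t$,

$$\Pr\{X_a=z,\ \tau^X>a\}=\frac1n\sum_x\frac{\pi(z)}{\pi(x)}{\Pr}_z\{X_a=x,\ \tau^X>a\}\ge\frac{q(z)}{\kappa n}.$$

For $b\in[s,s+t]$, the Markov property and the Cauchy–Schwarz inequality give

$$\mathbb E\big[q(Y_b)\mathbf 1\{\tau^Y>s+t\}\big]\ge\mathbb E\big[q(Y_b)^2\mathbf 1\{\tau^Y>b\}\big]\ge\frac{f(b+t)^2}{f(b)}\ge\frac{f(s+2t)^2}{f(s)}.$$

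Therefore

$$\mathbb EI\ge\frac{t^2}{\kappa n}\cdot\frac{f(s+2t)^2}{f(s)}.$$

*Second moment.* Let $U(z)$ be the time that $X$ spends at $z$ during $[0,t]$. Let $U'(z)$ be the time that $Y$ spends at $z$ during $[s,s+t]$, multiplied by $\mathbf 1\{\tau^Y>s\}$. Then $I\le\sum_zU(z)U'(z)$.

Reversibility gives $\mathbb EU(z)\le\kappa t/n$. The numbers $\mu(z)=\mathbb EU'(z)$ sum to $tf(s)$. Splitting according to the order of the two visits, we have

$$\mathbb E[U(z)U(w)]\le\frac{\kappa t}n\big(g_t(z,w)+g_t(w,z)\big),$$

$$\mathbb E[U'(z)U'(w)]\le\mu(z)g_t(z,w)+\mu(w)g_t(w,z).$$

Since $g_t(w,z)\le\kappa g_t(z,w)$, independence and (3) imply

$$\mathbb EI^2\lesssim\frac tn\sum_z\mu(z)B_t(z)\lesssim\frac{t^4N(t)f(s)}{n^2}.$$

The lemma follows from $\Pr\{I>0\}\ge(\mathbb EI)^2/\mathbb EI^2$. ∎

## Appendix B

*Proof of Lemma III.2.* For the mean, we adapt the proof of [7, Proposition 3.4] from transitive chains to homogeneous graphs.

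Suppose first that $Y$ starts at $z$, and let $F=\int_0^tg_t(z,Y_v)\,dv$. Then $\mathbb EF=B_t(z)$. The Cauchy–Schwarz inequality in $w$ gives

$$\mathbb EF^2\le2\sum_yg_t(z,y)^2\sum_wg_t(y,w)g_t(z,w)\le2\kappa B_t(z)^2.$$

By the Paley–Zygmund inequality, $F\ge B_t(z)/2$ with probability at least $1/(8\kappa)$.

Now let $Y_0$ have any distribution. Call a node $z$ *marked* if $\int_0^{2t}g_t(z,Y_v)\,dv\ge B_t(z)/2$. The marked set depends only on $Y$. Condition on $X$, and apply the strong Markov property when $Y$ first hits $X[0,t]$. If this happens by time $t$, the node hit is marked with probability at least $1/(8\kappa)$. Hence

$$\mathbb E\,h_t(Y[0,t])\le8\kappa\Pr\{X[0,t]\text{ contains a marked node}\}.$$

Next condition on $Y$, and apply the strong Markov property when $X$ first hits a marked node. This gives

$$\frac{\min_zB_t(z)}2\Pr\{X[0,t]\text{ contains a marked node}\}\le\mathbb E\int_0^{2t}\!\!\int_0^{2t}\mathbf 1\{X_a=Y_v\}\,da\,dv\le\frac{4\kappa t^2}n.$$

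Together with (3), this proves the bound on the mean.

For the tail, we use an iteration in the manner of Khas'minskii [10]. Put $\alpha=C_0/N(t)$. The function $h_t$ is monotone and subadditive, and the bound on the mean implies $h_t(\{z\})\le\alpha$ for every $z$. Let $\rho_0=0$, and let $\rho_{i+1}$ be the first time $u\ge\rho_i$ at which $h_t(Y[\rho_i,u])>2\alpha$. Each piece $Y[\rho_i,\rho_{i+1}]$ has $h_t$-value at most $3\alpha$. Therefore $h_t(Y[0,t])>3r\alpha$ forces $\rho_r\le t$.

By Markov's inequality and the strong Markov property, each increment $\rho_{i+1}-\rho_i$ is at most $t$ with conditional probability at most $1/2$. So $\Pr\{\rho_r\le t\}\le2^{-r}$. ∎
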